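# A Short Proof of Asymptotic Normality for a Smooth Quantile Estimator from Right-Censored Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Padgett and Thombs (1988) estimated a lifetime quantile from randomly right-censored data by inverting a kernel-smoothed product-limit estimator. A short, self-contained proof of their asymptotic normality theorem is given. As in their work, the lifetime distribution is continuous, the kernel is a density with compact support, the bandwidth is $o(n^{-1/2})$, and observations exceed the quantile with positive probability. The only further assumption is that the lifetime distribution function has a positive derivative at the quantile. The proof rests on one exact expectation and one Taylor expansion, which also yield their strong consistency theorem.

*Key words:* Random censorship; Product-limit estimator; Kernel smoothing; Quantiles; Characteristic function.

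## 1. INTRODUCTION

Percentiles of a lifetime distribution must often be estimated from a study in which some items are not observed until failure. The product-limit (PL) estimator $\hat F_n$ of Kaplan and Meier (1958) can be inverted for this purpose, but the result is a step function. Padgett and Thombs (1988) therefore smoothed $\hat F_n$ with a kernel before inverting it, as Nadaraya (1964) had done for complete samples. They showed that the resulting estimator $x_n(p)$ is strongly consistent and, as their main theorem, that it is asymptotically normal for bandwidths of smaller order than $n^{-1/2}$, under conditions recalled in Section 3.

Their proof of normality expands the smoothed distribution function about the true quantile. It draws on uniform consistency of the distribution function estimator (Földes, Rejtő and Winter, 1980; Csörgő and Horváth, 1983) and of the density estimator (Mielniczuk, 1986). It also needs a strong approximation by a Kiefer process (Aly, Csörgő and Horváth, 1985) and a bound on the increments of that process patterned on Lio, Padgett and Yu (1986).

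The shortest alternative known to the author is to observe that smoothing moves a quantile by at most a constant times the bandwidth, and then to quote the asymptotic normality of the PL quantile (Sander, 1975). All of the difficulty then lies in the quoted theorem. Its usual proofs start from weak convergence of the PL process (Breslow and Crowley, 1974), or from a representation as a sum of independent terms plus a remainder (Lo and Singh, 1986; Gijbels and Veraverbeke, 1988). The martingale approach (Aalen, 1978; Gill, 1980) writes the PL process as a stochastic integral, proves that the integrand converges, and applies the central limit theorem of Rebolledo (1980); see Aalen et al. (2009) for an account.

In this paper those steps are replaced by a direct calculation. A complex power of $1-\hat F_n(t)$, truncated and multiplied by an explicit correction factor, has expectation exactly one. Real powers give strong consistency, and imaginary powers give the limiting characteristic function. No linearization of $\hat F_n$, convergence of processes, or central limit theorem is needed, and the proof of normality does not use consistency. Beyond elementary measure theory and probability, the only results invoked are the strong law for Bernoulli trials and Lévy's continuity theorem.

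The devices themselves are classical. The mean-one variable is an instance of the exponential of Doléans-Dade (1970), familiar as a point process likelihood ratio (Brémaud, 1981). Its use for finding characteristic functions is the idea behind the limit theorems of McLeish (1974) and Jacod and Shiryaev (1987, Chapter VIII). The passage from distribution functions to quantiles follows the uncensored case (Serfling, 1980, Section 2.3), and one half of the kernel bound (2.3) below appears as inequality (A.4) of Padgett and Thombs. The contribution here is to apply the exponential to the PL product itself, so that the whole argument can be written out briefly from first principles.

Section 2 defines the estimator, and Section 3 states the two theorems. Complete proofs are in the Appendix.

## 2. NOTATION AND PRELIMINARIES

Let the lifetimes $X_1^0,X_2^0,\dots$ be independent and nonnegative, with common continuous distribution function $F_0$. Let the censoring times $U_1,U_2,\dots$ be independent of each other and of the lifetimes, with an arbitrary common distribution function $H$. The data are
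$$X_j=\min(X_j^0,U_j),\qquad \Delta_j=1\{X_j^0\le U_j\},\qquad j=1,\dots,n.$$
Write $F=1-(1-F_0)(1-H)$ for the distribution function of $X_1$, and put $F_0^*(t)=P(X_1\le t,\Delta_1=1)$. Fix $0<p<1$ and let $\xi=Q^0(p)=\inf\{t:F_0(t)\ge p\}$. Then $\xi>0$ and $F_0(\xi)=p$.

Let $Y(s)=\#\{j\le n:X_j\ge s\}$ be the number at risk at time $s$. Almost surely, each lifetime is positive and differs from all other lifetimes and all censoring times. The right-continuous PL estimator is then given by
$$1-\hat F_n(t)=\prod_{j:\,X_j\le t,\ \Delta_j=1}\Big(1-\frac1{Y(X_j)}\Big),\qquad t<\max_j X_j, \tag{2.1}$$
with $\hat F_n(t)=1$ for $t\ge\max_j X_j$.

Let $K$ be a probability density vanishing outside $[-c,c]$, let $W$ be its distribution function, and let $h=h_n>0$ be nonrandom bandwidths. The smoothed PL estimator is
$$F_n(x)=\int W\Big(\frac{x-t}{h}\Big)\,d\hat F_n(t)=\int_{-c}^{c}\hat F_n(x-hu)K(u)\,du. \tag{2.2}$$
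It is a continuous distribution function, so the equation $F_n(x)=p$ has a root. The estimator $x_n(p)$ is any measurable choice of root. Since $\hat F_n$ is nondecreasing, (2.2) gives
$$\hat F_n\big(x_n(p)-ch\big)\le p\le \hat F_n\big(x_n(p)+ch\big). \tag{2.3}$$
Nothing else about the smoothing will be used.

## 3. ASYMPTOTIC RESULTS

Both theorems are stated for the model of Section 2, beginning with consistency. Both assume $H(\xi)<1$. By right continuity, this is equivalent to the existence of $T>\xi$ with $F(T)<1$.

**Theorem 1.** *Suppose that $H(\xi)<1$ and that $F_0(t)>p$ for all $t>\xi$. If $h\to0$, then $x_n(p)\to\xi$ almost surely.*

Let $T_G=\sup\{t:G(t)<1\}$. Theorem 1 of Padgett and Thombs assumes that $F_0$ is strictly increasing and that either $H(T_{F_0}-)<1$ or $T_{F_0}\le T_H$. Since $\xi<T_{F_0}$, each alternative implies $H(\xi)<1$, so both cases are covered.

**Theorem 2.** *Suppose that $H(\xi)<1$ and that $F_0$ has a derivative $f_0(\xi)>0$ at $\xi$. If $\sqrt n\,h\to0$, then $\sqrt n\,[x_n(p)-\xi]$ converges in distribution to a normal variable with mean zero and variance*
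$$\sigma_p^2=\frac{(1-p)^2}{f_0(\xi)^2}\int_0^{\xi}\frac{dF_0^*(s)}{[1-F(s)]^2}.$$

Theorem 2 of Padgett and Thombs assumes that $F(T)<1$ for some $T>\xi$, that $H$ has a continuous density, and that $F_0$ has a density $f_0$ with $f_0(1-H)$ continuous and positive at $\xi$. Then $f_0$ is continuous and positive at $\xi$, so the distributional hypotheses above hold. The condition $\sqrt n\,h\to0$ is theirs. Their conditions that $nh\to\infty$, that $K$ be continuous and symmetric, and that $H$ have a density are not needed.

## APPENDIX: PROOFS OF THEOREMS

Fix $T>\xi$ and $\delta$ with $0<\delta<1-F(T)$, and take $n\ge2/\delta$. Let
$$\Lambda=-\log(1-F_0),\qquad y(s)=P(X_1\ge s),\qquad A_n=\{Y(T)\ge\delta n\}.$$
On $[0,T]$, the function $\Lambda$ is finite and continuous, $y>\delta$, and $dF_0(s)=P(X_1^0\ge s)\,d\Lambda(s)$. By the strong law, almost surely $A_n$ occurs for all large $n$. In particular, $P(A_n)\to1$. For $0\le t<T$, define
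$$D_n(t)=\sqrt n\,\big[-\log(1-\hat F_n(t))-\Lambda(t)\big],\qquad V_n(t)=\int_0^t\frac{n}{Y(s)}\,d\Lambda(s)$$
on $A_n$, and set both equal to zero off $A_n$. Note that $0\le V_n(t)\le\Lambda(T)/\delta$.

Let $b(s)=-\sqrt n\,\log(1-1/Y(s))$ if $Y(s)\ge\delta n$, and $b(s)=0$ otherwise. For a fixed complex number $z$, put $a(s)=e^{zb(s)}-1$ and
$$L_n(t;z)=\exp\Big\{z\sum_{j:\,X_j\le t}\Delta_j\,b(X_j)-\int_0^t a(s)Y(s)\,d\Lambda(s)\Big\}.$$
The constants in the $O$-terms below are nonrandom and depend only on $z$, $\delta$ and $\Lambda(T)$.

**Lemma.** *Let $0\le t<T$.*

*(i) $E\,L_n(t;z)=1$.*

*(ii) On $A_n$, $\;L_n(t;z)=\exp\{zD_n(t)-\tfrac12z^2V_n(t)+O(n^{-1/2})\}$.*

*(iii) If $z$ is purely imaginary, then $|L_n(t;z)|=O(1)$ on the whole sample space.*

**Proof.** Write $L(t)=L_n(t;z)$ and $G(s)=L(s-)a(s)$. For fixed $n$, both are bounded on $(0,T)$ by a constant, so Fubini's theorem applies below. The function $L$ starts at $1$ and jumps by $G(X_j)$ at each uncensored $X_j$. Between these points, $dL=-GY\,d\Lambda$, since $\Lambda$ is continuous. Hence
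$$L(t)-1=\sum_{j=1}^n\Big[\Delta_j1\{X_j\le t\}G(X_j)-\int_0^t1\{X_j\ge s\}G(s)\,d\Lambda(s)\Big]. \tag{A.1}$$

Let $G_j$ be the function $G$ computed after replacing $X_j^0$ by the constant $T$. Then $(G_j,U_j)$ is independent of $X_j^0$. Also $G_j(s)=G(s)$ for $s\le\min(X_j^0,t)$, because $G(s)$ is determined by the values of $Y$ on $[0,s]$ and the uncensored observations strictly before $s$. Therefore
$$
\begin{aligned}
E\big[\Delta_j1\{X_j\le t\}G(X_j)\big]
&=\int_0^tE\big[1\{U_j\ge s\}G_j(s)\big]\,dF_0(s)\\
&=\int_0^tE\big[1\{U_j\ge s\}G_j(s)\big]\,P(X_j^0\ge s)\,d\Lambda(s)\\
&=\int_0^tE\big[1\{X_j\ge s\}G(s)\big]\,d\Lambda(s).
\end{aligned}
$$
Each summand in (A.1) thus has mean zero, which proves (i).

Where $Y\ge\delta n$, one has $b=\sqrt n/Y+O(n^{-3/2})=O(n^{-1/2})$. Since $Y\le n$, Taylor's formula gives
$$aY=Y\big[zb+\tfrac12z^2b^2+O(n^{-3/2})\big]=z\sqrt n+\frac{z^2}{2}\,\frac nY+O(n^{-1/2}). \tag{A.2}$$
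On $A_n$ this holds throughout $[0,t]$, and (2.1) shows that $\sum_{X_j\le t}\Delta_jb(X_j)=-\sqrt n\log(1-\hat F_n(t))$. Integrating (A.2) proves (ii).

If $z$ is purely imaginary, then $|L(t)|=\exp\{-\int_0^t\operatorname{Re}(aY)\,d\Lambda\}$. The integrand is $O(1)$ by (A.2) where $Y\ge\delta n$, and is zero elsewhere. This proves (iii). ///

**Proof of Theorem 1.** Fix $0\le t<T$ and take $z=\pm1$. Then $L_n(t;z)$ is positive with mean one, so $P(L_n(t;z)>n^2)\le n^{-2}$. By the Borel–Cantelli lemma and (ii), almost surely
$$|D_n(t)|\le2\log n+O(1)$$
for all large $n$. Hence $\hat F_n(t)\to F_0(t)$ almost surely.

Now let $0<\varepsilon<\min(\xi,T-\xi)$. Since $F_0(\xi-\varepsilon)<p<F_0(\xi+\varepsilon)$, almost surely $\hat F_n(\xi-\varepsilon)<p<\hat F_n(\xi+\varepsilon)$ for all large $n$. By (2.3), $|x_n(p)-\xi|<\varepsilon+ch$ for such $n$. Letting $n\to\infty$, and then $\varepsilon\to0$ along a sequence, completes the proof. ///

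**Proof of Theorem 2.** Let $v=\int_0^\xi d\Lambda/y$, which is finite and positive, and let $t_n\to\xi$ be any nonrandom sequence. On $A_n$, for large $n$,
$$|V_n(t_n)-v|\le\frac1{\delta^2}\int_0^T\Big|\frac Yn-y\Big|\,d\Lambda+\frac1\delta\,|\Lambda(t_n)-\Lambda(\xi)|.$$
Since $Y(s)$ is binomial, $E|Y(s)/n-y(s)|\le n^{-1/2}$. Thus $V_n(t_n)\to v$ in probability. For real $u$, the difference
$$L_n(t_n;iu)-\exp\{iuD_n(t_n)+u^2v/2\}$$
therefore tends to zero in probability by (ii), and it is uniformly bounded by (iii). Taking expectations and using (i) gives $E\exp\{iuD_n(t_n)\}\to e^{-u^2v/2}$. By Lévy's continuity theorem,
$$D_n(t_n)\to N(0,v)\quad\text{in distribution}. \tag{A.3}$$

Fix a real $x$ and put $t_n^\pm=\xi+x/\sqrt n\pm ch$. Since $\sqrt n\,h\to0$,
$$m_n^\pm:=\sqrt n\,[\Lambda(t_n^\pm)-\Lambda(\xi)]\to\lambda x,\qquad\text{where }\lambda=\Lambda'(\xi)=\frac{f_0(\xi)}{1-p}.$$
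By (2.3) and the monotonicity of $\hat F_n$,
$$\{\hat F_n(t_n^-)>p\}\subset\{\sqrt n\,[x_n(p)-\xi]\le x\}\subset\{\hat F_n(t_n^+)\ge p\}.$$
On $A_n$, the quantity $\hat F_n(t_n^\pm)-p$ has the same sign as $D_n(t_n^\pm)+m_n^\pm$, because $\Lambda(\xi)=-\log(1-p)$. By (A.3), the probabilities of both outer events tend to $\Phi(\lambda x/\sqrt v)$, where $\Phi$ is the standard normal distribution function. Hence $\sqrt n\,[x_n(p)-\xi]\to N(0,v/\lambda^2)$ in distribution.

Finally, $dF_0^*(s)=P(U_1\ge s)\,dF_0(s)=y(s)\,d\Lambda(s)$. Also $y=1-F$ outside a countable set, which has $F_0^*$-measure zero. Thus $v=\int_0^\xi(1-F)^{-2}\,dF_0^*$, and $v/\lambda^2=\sigma_p^2$. ///
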